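# Learning Auctions under Unknown Incentive Constraints: Exact Truthfulness and the Revenue Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns a multi-item auction from samples does not know its Bayesian incentive constraints, because they depend on the prior. Gonczarowski and Weinberg showed that polynomially many samples yield a near-optimal auction violating these constraints by at most $\eta$, and asked whether the violation can be removed. We settle this for learners that fix the auction after seeing the data, and determine the trade-off between samples, violation and revenue for every product prior with densities.

First, we define benchmarks $\mathrm{OPT}_0\ge\dots\ge\mathrm{OPT}_q$. Here $\mathrm{OPT}_0$ is the optimal revenue, and $\mathrm{OPT}_k$ requires each bidder's expected allocation to remain a gradient given any $k$ of her rivals' $q$ values. Second, we prove that earning a revenue strictly between $\mathrm{OPT}_k$ and $\mathrm{OPT}_{k-1}$ takes $\Theta(\eta^{-1/k})$ samples, and that $\mathrm{OPT}_q$ is the exact limit for $\eta=0$. One algorithm achieves all these bounds. Finally, we show that every exponent $1/k$ occurs. In particular, with two bidders and two items, no finite number of samples suffices to learn a near-optimal, exactly Bayesian incentive compatible auction.

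## 1 Introduction

Revenue maximisation is a basic problem of mechanism design (Myerson, 1981). A seller offers $m$ items to $n$ bidders whose values come from a prior. She wants the most profitable auction that is *Bayesian incentive compatible* (BIC), meaning that truthful bidding maximises each bidder's utility in expectation over her rivals' values.

In this paper, the seller sees only *samples* from the prior. For a single item, near-optimal and exactly truthful auctions can be learned (Cole and Roughgarden, 2014). For several items with independent values, Gonczarowski and Weinberg (2021) learn an $\eta$-BIC auction within $\varepsilon$ of the optimal revenue from $\mathrm{poly}(n,m,1/\varepsilon,1/\eta,\log(1/\delta))$ samples, with probability $1-\delta$. Brustle et al. (2020) extend this to graphical models. Both bounds diverge as $\eta\to0$.

**Exact Truthfulness from Samples.** Open Problem 1 of Gonczarowski and Weinberg asks whether polynomially many samples can make an approximately BIC auction exactly BIC at negligible revenue loss. The question has two readings.

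In the first, the samples are hidden coins of the auction, and truthfulness holds on average over them, as in Cai et al. (2021). In the second, the seller fixes an auction after seeing the samples, and that auction must be BIC with probability $1-\delta$. The learning theorems above are stated in the second sense, which applies whenever the rules are announced before bidding. We study this reading, and our lower bounds do not apply to the first. Appendix B discusses further related work.

The difficulty is that multi-dimensional incentive constraints contain equalities, which an arbitrarily small estimation error can break.

*Example.* A rival takes item 1 except with probability $\pi$. A bidder with values $(t_1,t_2)$ is sold "item 2, plus item 1 if it is free" whenever $\pi t_1+t_2$ exceeds a price. Her expected allocation jumps by $(\pi,1)$ across a line with normal $(\pi,1)$, as truthfulness requires. If the true probability is $\pi'\neq\pi$, the jump is $(\pi',1)$ but the line stays in place. No payment rule makes this allocation BIC.

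The seller could switch to a less fragile auction, which raises two questions.

> 1. *How much revenue can be learned under exact Bayesian incentive compatibility?*
> 2. *Above that amount, how many samples does a violation of at most $\eta$ cost?*

**Our Contributions** answer both for every product prior with densities.

1. *A hierarchy of benchmarks and a lower bound.* We introduce the benchmarks $\mathrm{OPT}_k$ and prove that earning more than $\mathrm{OPT}_k$ from $N$ samples forces a violation of $\Omega(N^{-k})$ (Section 3).

2. *A matching algorithm.* We give a learner that approaches $\mathrm{OPT}_k$ with violation $O(N^{-(k+1)})$ for every $k$, and approaches $\mathrm{OPT}_q$ with no violation (Section 4).

3. *Separating instances.* We show that the hierarchy can have arbitrarily many strict steps. The first step already answers the open problem negatively in the second reading (Section 5).

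## 2 Learning under Unknown Incentive Constraints

**Problem Formulation.** There are $n\ge2$ additive bidders, and bidder $i$ has values $v_i\in V=[0,1]^m$. A *prior* is a product $D=\bigotimes_c D_c$ over the $nm$ coordinates $c=(i,j)$. The set $R_i$ of coordinates belonging to the rivals of bidder $i$ has size $q=(n-1)m$.

An *auction* consists of a Borel allocation $x:V^n\to[0,1]^{nm}$ with $\sum_i x_{ij}\le1$ and bounded Borel payments $p_i$ of either sign. We require individual rationality: $u_i(v)=\langle v_i,x_i(v)\rangle-p_i(v)\ge0$ for all $v$. We often specify $u$ in place of $p$. The revenue is $\mathrm{Rev}_D=\mathbb E_D\sum_i p_i$. The interim allocation and utility are
$$X_i^D(t)=\mathbb E_D\,x_i(t,v_{-i}),\qquad U_i^D(t)=\mathbb E_D\,u_i(t,v_{-i}).$$
As in Gonczarowski and Weinberg (2021), the auction is *$\eta$-BIC for $D$* if
$$U_i^D(t')\ge U_i^D(t)+\langle t'-t,X_i^D(t)\rangle-\eta\qquad\text{for all }i\text{ and }t,t'\in V. \tag{1}$$
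BIC means $0$-BIC.

A *learner* receives $N\ge1$ independent profiles from $D$ and outputs an auction. We assume that the output is jointly measurable in the samples, the learner's coins and the bids.

**Definition 1 (Sound learner).** Fix $\delta\in(0,1/2)$. A learner is *$\eta$-sound* if, for every prior, its output is $\eta$-BIC for that prior with probability at least $1-\delta$. It *attains $\rho$ at $D$* if, with probability at least $1-\delta$ under $D$, its output is $\eta$-BIC for $D$ and has $\mathrm{Rev}_D\ge\rho$.

**Goal.** We seek $N^\star(D,\rho,\eta)$, the least number of samples with which an $\eta$-sound learner attains $\rho$ at $D$. The learner may be tailored to $D$ and $\rho$, but it must be sound for all priors.

## 3 Integrability and the Lower Bound

**Assumption 1.** Every marginal of the prior $D$ at which revenue is evaluated has a Lebesgue density.

### 3.1 A Hierarchy of Benchmarks

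For a bounded field $F:V\to\mathbb R^m$ and $\phi\in C_c^\infty((0,1)^m)$, let
$$\operatorname{curl}_{jl\phi}F=\int_V\big(F_j\,\partial_l\phi-F_l\,\partial_j\phi\big)\,dt .$$
We call $F$ *curl-free* if all these numbers vanish. Equivalently, $F$ is almost everywhere the gradient of a Lipschitz function.

The interim allocation of a BIC auction is a subgradient of a convex function (Rochet, 1987), so it is curl-free. We need a quantitative version.

> **Lemma 1 (Curl under approximate truthfulness).** Suppose $(X,U)$ satisfies (1). Then there is a convex $\bar U:\mathbb R^m\to\mathbb R$, with subgradients in $[0,1]^m$, such that $U\le\bar U\le U+\eta$ on $V$ and $\int_V|X_j-\partial_j\bar U|\le3\sqrt\eta$ for all $j$. Hence $|\operatorname{curl}_{jl\phi}X|\le6\sqrt\eta$ whenever the partial derivatives of $\phi$ are bounded by $1$.

For $S\subseteq R_i$, let $x_i^S(t,v_S)$ be $x_i(t,v_{-i})$ with the coordinates in $R_i\setminus S$ integrated out under $D$.

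**Definition 2 ($k$-integrability).** For $0\le k\le q$, an auction is *$k$-integrable for $D$* if $x_i^S(\cdot,v_S)$ is curl-free for every $i$, every $S\subseteq R_i$ with $|S|\le k$, and $D$-almost every $v_S$. We set
$$\mathrm{OPT}_k(D)=\sup\{\mathrm{Rev}_D:\ \text{the auction is BIC and }k\text{-integrable for }D\}.$$

By Lemma 1, $\mathrm{OPT}_0$ is the optimal BIC revenue. The auction in the Example is not $1$-integrable: when item 1 is taken, the allocation is $(0,\mathbf 1\{\pi t_1+t_2\ge\text{price}\})$, which has non-zero curl.

### 3.2 The Lower Bound

> **Theorem 1 (Lower bound).** Under Assumption 1, let $0\le k\le q$ and $\rho>\mathrm{OPT}_k(D)$. There is $c=c(D,\rho,\delta)>0$ such that every $\eta$-sound learner attaining $\rho$ at $D$ from $N$ samples satisfies
> $$\eta N^k\ge c .$$
> This still holds if soundness is required only on a fixed total-variation neighbourhood of $D$, with $c$ also depending on the neighbourhood.

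The proof is in Appendix C. The learner cannot detect perturbations of the marginals of size $N^{-1/2}$. The curl of the interim allocation is a polynomial in these perturbations, and revenue above $\mathrm{OPT}_k$ forces this polynomial to have a term of degree at most $k$. A typical perturbation therefore creates a curl of order at least $N^{-k/2}$, while Lemma 1 allows only $6\sqrt\eta$.

**Remark 1 (Connection to existing results).** **(a) One item.** For $m=1$ every field is curl-free, so all benchmarks coincide. This agrees with the known learnability of exactly truthful single-item auctions. **(b) Dominant strategies.** A dominant-strategy truthful auction satisfies (1) with $\eta=0$ for each fixed $v_{-i}$, so it is $q$-integrable. Thus $\mathrm{OPT}_q$ is at least the optimal dominant-strategy revenue.

## 4 Algorithm Design

Our learner optimises over the auctions that are feasible for every plausible prior. It does not need to know $k$ or the target revenue.

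**Algorithm 1: PEARL (PEssimistic Auction Revenue Learner).**

1. **Input:** $N$ samples, $\eta\ge0$ and $\delta$. Set $\ell=\log(2nm/\delta)$ and $\gamma=\sqrt{2\ell/N}$.
2. **Confidence set:** Let $\mathcal C$ contain the priors whose marginal distribution functions are within $\gamma/2$ of the empirical ones at the points $0,1/N,\dots,1$.
3. **Pessimistic feasible set:** Let $\mathcal F$ contain the auctions that are $\eta$-BIC for all priors in $\mathcal C$.
4. **Recommendation:** Output an auction in $\mathcal F$ that maximises $\inf_{D'\in\mathcal C}\mathrm{Rev}_{D'}$ to within $1/N$.

The set $\mathcal F$ contains the auction that sells nothing. Only finitely many sets $\mathcal C$ can occur, so fixing one recommendation for each makes the learner measurable.

To state the guarantee, fix a density $\psi\in C_c^\infty((0,1))$ with $\|\psi'\|_1\le4$. For $\sigma\in(0,1)$, define the random map $J(s)=(1-\sigma)s+\sigma\xi$ with $\xi\sim\psi$. Let $\omega(\sigma)$ be the largest $L^1$ distance, over coordinates $c$, between the densities of $v_c\sim D_c$ and of $J(v_c)$. Translations and dilations are continuous in $L^1$, so $\omega(\sigma)\to0$ as $\sigma\to0$.

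> **Theorem 2 (Upper bound).** PEARL is $\eta$-sound. Under Assumption 1, let $\varepsilon\in(0,1]$ and $\alpha=\varepsilon/(20nm)$. Choose $\sigma\le\alpha$ with $\omega(\sigma)\le\alpha/(2nm)$, and put
> $$N_0=2^{15}m^3q^2\ell\,/\,(\alpha^2\sigma^4).$$
> For every $N\ge N_0$:
>
> (a) PEARL attains $\mathrm{OPT}_q(D)-\varepsilon$ at $D$ for every $\eta\ge0$.
>
> (b) For $0\le k<q$, it attains $\mathrm{OPT}_k(D)-\varepsilon$ at $D$ whenever $\eta\ge(N_0/N)^{k+1}$.

The proof is in Appendix D. Combining Theorem 1 at level $k$ with Theorem 2(b) at level $k-1$ gives part (i) below, and Theorem 2(a) gives part (ii).

> **Corollary 1 (Revenue staircase).** Under Assumption 1:
>
> (i) If $1\le k\le q$ and $\mathrm{OPT}_k(D)<\rho<\mathrm{OPT}_{k-1}(D)$, then $N^\star(D,\rho,\eta)=\Theta(\eta^{-1/k})$ as $\eta\to0$, and $N^\star(D,\rho,0)=\infty$.
>
> (ii) If $\rho<\mathrm{OPT}_q(D)$, then $N^\star(D,\rho,\eta)$ is bounded uniformly over $\eta\ge0$.

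**Implications.** The supremum of the revenues learnable with exact BIC is $\mathrm{OPT}_q(D)$. Suppose also that the densities, extended by zero to $\mathbb R$, have variation at most $B$. Then $\omega(\sigma)\le(1+B)\sigma$ (Appendix D, Step 6). So $\mathrm{poly}(n,m,B,1/\varepsilon)\log(1/\delta)$ samples give an exactly BIC auction within $\varepsilon$ of $\mathrm{OPT}_q$. By Remark 1, no dominant-strategy auction beats it by more than $\varepsilon$.

## 5 Instance Analysis

We now show that the intervals in Corollary 1(i) can be non-empty.

> **Theorem 3 (Strict steps).** For every $n\ge2$ there is a prior for $n$ bidders and two items, with piecewise constant densities, such that
> $$\mathrm{OPT}_0>\mathrm{OPT}_1>\dots>\mathrm{OPT}_{n-1}.$$
> For $n=2$ there is such a prior with $\mathrm{OPT}_0-\mathrm{OPT}_1>10^{-4}$.

The proof is in Appendix E.

> **Corollary 2 (Exact BIC is not learnable).** Consider two additive bidders, two items, independent values in $[0,1]$, and $\delta<1/2$.
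>
> (i) An $\eta$-sound learner that attains the optimal BIC revenue minus $10^{-4}$ at every prior needs $\Omega(1/\eta)$ samples. For $\eta=0$, no such learner exists.
>
> (ii) Fix any $\varepsilon>0$. No procedure can take an arbitrary $\varepsilon$-BIC auction and a finite number of samples from its prior and return, with probability $1-\delta$, a BIC auction that loses at most $10^{-4}$ revenue.

*Proof.* Let $D$ be the two-bidder prior of Theorem 3. Part (i) is Theorem 1 with $k=1$ and $\rho=\mathrm{OPT}_0(D)-10^{-4}$.

For (ii), take a BIC auction for $D$ with revenue above $\mathrm{OPT}_1(D)+10^{-4}$. Replace $u_i(v)$ by $U_i^D(v_i)$, which changes neither (1) nor the revenue. The resulting auction is $\varepsilon$-BIC on a total-variation neighbourhood of $D$. Applied to it, the procedure would be a learner that is $0$-sound on this neighbourhood and attains some $\rho>\mathrm{OPT}_1(D)$. This contradicts Theorem 1. ∎

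## 6 Discussion & Future Work

The cost of truthfulness in a learned auction is set by the number of rival values that can be conditioned on before an allocation stops being a gradient. Exact truthfulness requires conditioning on all of them. Each further revenue level has its own exponent in $1/\eta$.

Our results are information-theoretic, and we do not claim that PEARL runs in polynomial time. The constant in Theorem 1 comes from compactness and is not explicit. Corollary 1 does not cover the endpoints $\rho=\mathrm{OPT}_k$ or priors without densities. It would also be useful to characterise the priors with $\mathrm{OPT}_q=\mathrm{OPT}_0$.

## A Notations

| Notation | Definition |
|---|---|
| $V$ | Type space $[0,1]^m$ |
| $R_i,\ q$ | Coordinates of the rivals of bidder $i$, and their number |
| $x_i,\ u_i$ | Ex post allocation and utility |
| $X_i^D,\ U_i^D$ | Interim allocation and utility under $D$ |
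| $x_i^S$ | Expected allocation given the rival coordinates in $S$ |
| $\mathrm{OPT}_k$ | Optimal revenue of $k$-integrable BIC auctions |
| $J,\ \omega$ | Random smoothing map, and the $L^1$ change it causes |

## B Extended Related Work

**Transformations to exact BIC.** Daskalakis and Weinberg (2012) and Rubinstein and Weinberg (2015) remove incentive errors when the prior is known. Dughmi et al. (2017), for welfare, and Cai et al. (2021), for revenue, use samples drawn inside the mechanism. Brustle et al. (2020) remark that approximate BIC is unavoidable when the prior is only approximately known. Theorems 1 and 3 turn this remark into a revenue lower bound for all learners.

**Robust mechanism design.** Jehiel et al. (2012) and Lopomo et al. (2021) show that incentive compatibility over a rich set of beliefs forces ex post first-order conditions. That idea underlies our case $k=q$, $\eta=0$. We add the intermediate levels, the rates, the revenue gaps and the matching learner.

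**Dominant strategies.** Yao (2017) and the preprint arXiv:2612.20462 separate optimal BIC revenue from optimal dominant-strategy revenue. These results do not by themselves bound $\mathrm{OPT}_q$ from above, since $q$-integrability does not require ex post monotonicity.

**Techniques.** Our upper bound mixes in a strongly truthful rule, in the sense of Fiat et al. (2013). The cancellation of the first $k$ orders of an estimation error parallels higher-order orthogonality in statistics (Mackey et al., 2018). Our instances use the bundle discount of McAfee et al. (1989).

## C Lower Bound: Proofs of Lemma 1 and Theorem 1

### C.1 Proof of Lemma 1

For $t'\in\mathbb R^m$, set
$$\bar U(t')=\sup_{t\in V}\big[U(t)+\langle t'-t,X(t)\rangle\big].$$
This function is convex, and it is non-decreasing and $1$-Lipschitz in each coordinate. By (1), $U\le\bar U\le U+\eta$ on $V$. Therefore $\bar U(t')\ge\bar U(t)-\eta+\langle t'-t,X(t)\rangle$ for $t\in V$ and $t'\in\mathbb R^m$.

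Let $g$ be the right derivative of $\bar U$ in direction $e_j$. Taking $t'=t\pm he_j$ and using convexity,
$$g(t-he_j)-\eta/h\le X_j(t)\le g(t+he_j)+\eta/h .$$
Since $g$ is non-decreasing in $t_j$,
$$|X_j(t)-g(t)|\le g(t+he_j)-g(t-he_j)+\eta/h.$$
As $0\le g\le1$, the integral of the right side over $t_j\in[0,1]$ is at most $2h+\eta/h$. Take $h=\sqrt\eta$, or let $h\to0$ if $\eta=0$. The last claim follows because $\nabla\bar U$ is curl-free. ∎

### C.2 An Anti-Concentration Bound

**Lemma 2.** Let $P$ be a polynomial in $M$ variables, of degree at most one in each, with some coefficient of absolute value at least $b$. For $\theta$ uniform on $[-1,1]^M$ and $\kappa\in(0,1]$,
$$\Pr\big[|P(\theta)|<b(\kappa/2)^M\big]\le M\kappa .$$

*Proof.* We use induction on $M$, the case $M=0$ being trivial. Write $P=P_0+\theta_MP_1$, and let $\mu=\max(|P_0|,|P_1|)$. One of $P_0,P_1$ has the large coefficient, so $\mu\ge b(\kappa/2)^{M-1}$ with probability at least $1-(M-1)\kappa$.

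Fix $\theta_1,\dots,\theta_{M-1}$. If $|P_1|<\mu/2$, then $|P|\ge\mu/2$. Otherwise, $|P|<\mu\kappa/2$ confines $\theta_M$ to an interval of length at most $2\kappa$, which has probability at most $\kappa$. ∎

### C.3 Proof of Theorem 1

We first find finitely many tests that detect every high-revenue auction. We then perturb the prior along these tests.

**Step 1: Tests.** Enumerate the dyadic intervals of $[0,1]$ as $I_1,I_2,\dots$, and put $g_{c,a}=\mathbf 1_{I_a}-D_c(I_a)$. Choose $\phi_1,\phi_2,\ldots\in C_c^\infty((0,1)^m)$, with partial derivatives bounded by $1$, whose span is dense in that space for the $C^1$ norm. A *test of rank at most $A$* is a functional
$$\Gamma(x)=\mathbb E_D\Big[\operatorname{curl}_{jl\phi_a}x_i(\cdot,v_{-i})\prod_{c\in S}g_{c,a_c}(v_c)\Big],$$
where $S\subseteq R_i$, $|S|\le k$, and $a,a_c\le A$.

If all tests vanish, then $x$ is $k$-integrable. Indeed, the indicator of a dyadic box in $v_S$ is a linear combination of products $\prod_{c\in S'}g_{c,a_c}$ with $S'\subseteq S$. So $v_S\mapsto\operatorname{curl}_{jl\phi_a}x_i^S(\cdot,v_S)$ integrates to zero over every dyadic box, and vanishes almost surely. Density extends this from the $\phi_a$ to all $\phi$.

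**Step 2: Finitely many tests suffice.** We claim that, for some $A$, every $(1/A)$-BIC auction for $D$ with revenue at least $\rho$ has $|\Gamma(x)|\ge1/A$ for some test of rank at most $A$.

Suppose not, and take a counterexample $x^{(A)}$ for each $A$. Let $\bar U_i^{(A)}$ be given by Lemma 1. The revenue is positive and the welfare is at most $m$, so each bidder's expected utility lies in $[0,m]$. The equi-Lipschitz functions $\bar U_i^{(A)}$ are therefore uniformly bounded on $V$.

Along a subsequence, they converge locally uniformly to convex functions $U_i$ that are non-negative on $V$ and have subgradients in $[0,1]^m$. Along a further subsequence, $x^{(A)}$ converges weak-$*$ in $L^\infty(V^n)$ to a Borel function $x$. This limit is feasible almost everywhere, and we set it to zero where it is not.

Since $D$ has a density, the interim allocations converge weak-$*$ to $X_i^D$, and every test vanishes at $x$. Lemma 1 gives $X_i^D=\nabla U_i$ almost everywhere. Passing to the limit in the revenue,
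$$\sum_i\mathbb E_D\big[\langle v_i,X_i^D(v_i)\rangle-U_i(v_i)\big]\ge\rho .$$

It remains to repair null sets. Let $Z_i$ be a Borel null set outside which $X_i^D=\nabla U_i$. If exactly one bidder $i$ has $v_i\in Z_i$, give her the minimum-norm subgradient of $U_i$ at $v_i$ and give the others nothing. If several bidders do, allocate nothing. The interim allocation of a type outside $Z_i$ is unchanged, because its rivals almost surely avoid their null sets.

With $u_i(v)=U_i(v_i)$, we obtain a BIC and $k$-integrable auction of revenue at least $\rho>\mathrm{OPT}_k(D)$. This contradiction proves the claim.

**Step 3: Confusing priors.** Fix this $A$ and any $\zeta\in(0,1/2-\delta)$. Put $M=nmA$ and $\tau=\zeta/(A\sqrt{nmN})$. For $\theta\in[-1,1]^M$, define the prior $D^\theta$ by
$$\frac{dD_c^\theta}{dD_c}=1+\tau\sum_{a\le A}\theta_{c,a}\,g_{c,a}.$$
Each marginal has $\mathrm{KL}(D_c^\theta\|D_c)\le\chi^2(D_c^\theta\|D_c)\le\tau^2A^2$. By Pinsker's inequality, the laws of $N$ samples under $D^\theta$ and $D$ are within $\zeta$ in total variation. We use soundness only at the priors $D^\theta$, and they lie in any prescribed neighbourhood of $D$ once $\zeta$ is small.

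**Step 4: Comparing two probabilities.** For the output auction, consider the finitely many functions
$$P(\theta)=\operatorname{curl}_{jl\phi_a}X_i^{D^\theta},\qquad a\le A.$$
Each is a polynomial of degree at most one in every variable. Its coefficient of $\prod_{c\in S}\theta_{c,a_c}$ is $\tau^{|S|}\Gamma(x)$, where $\Gamma$ is the corresponding test.

Let $\mathcal E$ be the event that all these polynomials satisfy $|P(\theta)|\le6\sqrt\eta$. Draw the samples from $D$, and draw $\theta$ independently and uniformly. Soundness, Lemma 1 and Step 3 give
$$\Pr[\mathcal E]\ge1-\delta-\zeta.$$

By Step 2, with probability at least $1-\delta$ some polynomial has a coefficient of absolute value at least $\tau^k/A$. Suppose that
$$6\sqrt\eta<\frac{\tau^k}{A}\Big(\frac{\zeta}{2M}\Big)^{M}. \tag{2}$$
Lemma 2 with $\kappa=\zeta/M$ then gives $\Pr[\mathcal E]\le\delta+\zeta$. This is impossible, because $\delta+\zeta<1/2$. So (2) fails, and squaring gives $\eta N^k\ge c$ with $c$ independent of $N$. ∎

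## D Upper Bound: Proof of Theorem 2

We construct one auction that lies in $\mathcal F$ and earns enough under every prior in $\mathcal C$. Write $\Lambda=4/\sigma$, $\nu=2\Lambda\gamma$ and $\omega=\omega(\sigma)$. The definition of $N_0$ gives
$$(q\nu)^2=\frac{\alpha^2}{16m^3\Lambda^2}\cdot\frac{N_0}{N},\qquad\text{so}\qquad q\nu\le\frac{\alpha}{4m\Lambda}. \tag{3}$$

**Step 1: The good event.** An empirical distribution function has uniform error above $e$ with probability at most $2\exp(-2Ne^2)$ (Massart, 1990). By a union bound, the true prior lies in $\mathcal C$ with probability at least $1-\delta$. This proves soundness for every prior.

From now on, assume $D\in\mathcal C$ and let $D'\in\mathcal C$. Their marginal distribution functions differ by at most $\gamma$ on the grid. By monotonicity, they differ by at most $\gamma+1/N\le2\gamma$ in $L^1$. Hence the means of a $\Lambda$-Lipschitz function under $D_c$ and $D'_c$ differ by at most $\nu$.

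**Step 2: A smoothing that preserves means.** Fix $k\in\{0,\dots,q\}$ and a BIC, $k$-integrable auction $x$ with revenue at least $\mathrm{OPT}_k(D)-\varepsilon/4$. Let $(X_i,U_i)$ be its interim rule under $D$.

Set $x_i(v)=0$ whenever the density of $D_c$ vanishes at $v_c$ for some $c\in R_i$. This preserves feasibility and $X_i$. It also makes $x_i^S(\cdot,v_S)$ curl-free for Lebesgue-almost every $v_S$ when $|S|\le k$.

We use three operators on bounded functions, with the supremum norm. The operator $T_c$ replaces $v_c$ by $J(v_c)$ and averages. The operators $E_c$ and $E'_c$ integrate out $v_c$ under $D_c$ and $D'_c$. Operators on different coordinates commute.

The kernel of $T_c$ is $\sigma^{-1}\psi((s'-(1-\sigma)s)/\sigma)$, so $\|\partial_cT_c\|\le\Lambda$. Therefore
$$\|E_c-E_cT_c\|\le\omega,\qquad \|\Delta_c\|\le\nu\quad\text{for }\Delta_c=(E'_c-E_c)T_c .$$
Let $T^i=\prod_jT_{(i,j)}$. It acts by a convolution followed by a uniform dilation, so it maps a curl-free field to a smooth gradient field on $V$. Define
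$$z_i=T^i\prod_{c\in R_i}(T_c+E_c-E_cT_c)\,x_i .$$
The allocation $y=\big(\prod_{\text{all }c}T_c\big)x$ is feasible, being an average of feasible allocations. Moreover, $\|z_i-y_i\|_\infty\le(1+\omega)^q-1\le2q\omega\le\alpha$.

For a field $F$, let $\mathcal IF(t)=\int_0^1\langle t,F(st)\rangle\,ds$. If $F$ is a smooth gradient field, then $\nabla\mathcal IF=F$. With $\lambda=1-3n\alpha$, our auction is
$$\tilde x_i(v)=\lambda z_i(v)+\alpha(\mathbf 1+v_i),\qquad \tilde u_i(\cdot,v_{-i})=\mathcal I\,\tilde x_i(\cdot,v_{-i}).$$
It satisfies $\tilde x_{ij}\ge0$, $\sum_i\tilde x_{ij}\le\lambda+3n\alpha=1$ and $\tilde u_i\ge0$. It does not depend on $D'$.

**Step 3: The interim rule under $D'$.** We have $E'_c(T_c+E_c-E_cT_c)=E_c+\Delta_c$. Expanding the product over $c\in R_i$,
$$\mathbb E_{D'}z_i(\cdot,v_{-i})=\sum_{S\subseteq R_i}T^i\Big(\prod_{c\in S}\Delta_c\Big)x_i^S=T^iX_i+G+H .$$
Here $G$ collects the terms with $1\le|S|\le k$, and $H$ those with $|S|>k$.

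The term indexed by $S$ has entries bounded by $\nu^{|S|}$ and partial derivatives bounded by $\Lambda\nu^{|S|}$. Since $q\nu\le1/2$:

- The entries of $G$ and of $G+H$ are bounded by $2q\nu$, and the partial derivatives of $G$ by $2q\nu\Lambda$.
- The entries of $H$ are bounded by $h=2(q\nu)^{k+1}$, and its partial derivatives by $h\Lambda$. If $k=q$, then $H=0$.

Each $\Delta_c$ integrates against a signed measure with a Lebesgue density. By Step 2, $G$ is therefore a smooth gradient field.

**Step 4: Incentives.** The interim allocation under $D'$ is $F+\lambda H$, where
$$F(t)=\lambda\big(T^iX_i+G\big)(t)+\alpha(\mathbf 1+t).$$
The interim utility is $\mathcal IF+\lambda\mathcal IH$.

The field $T^iX_i$ is the gradient of the convex function $T^iU_i/(1-\sigma)$. By (3), the Jacobian of $G$ has operator norm at most $2mq\nu\Lambda\le\alpha/2$. So $F$ is the gradient of the $(\alpha/2)$-strongly convex function $\mathcal IF$.

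The partial derivatives of $\mathcal IH$ are bounded by $h(1+m\Lambda)$. With $r=\|t'-t\|_2$ and $b=2m^{3/2}\Lambda h$, this gives
$$\big|\mathcal IH(t')-\mathcal IH(t)-\langle t'-t,H(t)\rangle\big|\le\sqrt m\,h(2+m\Lambda)\,r\le br .$$
The violation of (1) is thus at most
$$\sup_{r\ge0}\Big(br-\frac{\alpha r^2}{4}\Big)=\frac{b^2}{\alpha}=\frac{16m^3\Lambda^2(q\nu)^{2k+2}}{\alpha}\le\Big(\frac{N_0}{N}\Big)^{k+1},$$
where the last step uses (3). If $k=q$, there is no violation. In both (a) and (b), the auction belongs to $\mathcal F$.

**Step 5: Revenue.** The interim payment under $D'$ is $\mathcal P(F+\lambda H)$, where $\mathcal PF(t)=\langle t,F(t)\rangle-\mathcal IF(t)$. The part $\alpha(\mathbf 1+t)$ contributes $\alpha\|t\|_2^2/2\ge0$, and $|\mathcal P(G+H)|\le4mq\nu$.

For the remaining part, let $P_i(t)=\langle t,X_i(t)\rangle-U_i(t)+U_i(0)$. By (1), $P_i$ takes values in $[0,m]$. Since $U_i(0)\ge0$, we have $\sum_i\mathbb E_DP_i\ge\mathrm{Rev}_D(x)$.

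As $|J(s)-s|\le\sigma$,
$$\langle t,T^iX_i(t)\rangle\ge T^i\big[\langle\cdot,X_i(\cdot)\rangle\big](t)-m\sigma.$$
As $U_i$ is non-decreasing,
$$(1-\sigma)\,\mathcal I(T^iX_i)(t)=T^iU_i(t)-T^iU_i(0)\le T^iU_i(t)-U_i(0).$$
Together with $\mathcal I(T^iX_i)\le m$, these give $\mathcal P(T^iX_i)\ge T^iP_i-2m\sigma$.

Finally, $\|E'_cT_c-E_c\|\le\omega+\nu$ implies $\mathbb E_{D'}T^iP_i\ge\mathbb E_DP_i-m^2(\omega+\nu)$. Summing over bidders and using $\mathrm{Rev}_D(x)\le m$,
$$\mathrm{Rev}_{D'}(\tilde x)\ge\mathrm{Rev}_D(x)-nm\big[3\alpha+2\sigma+m\omega+m\nu+4q\nu\big]\ge\mathrm{Rev}_D(x)-8nm\alpha .$$
This holds for all $D'\in\mathcal C$. Since $D\in\mathcal C$, the output of PEARL earns at least
$$\mathrm{OPT}_k(D)-\varepsilon/4-2\varepsilon/5-1/N\ge\mathrm{OPT}_k(D)-\varepsilon$$
under $D$. This proves the theorem.

**Step 6: Densities of bounded variation.** Let $f$ be a density of variation at most $B$, and fix $\xi$. By a change of variables, the $L^1$ distance between $f$ and its image under $J$ is
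$$\int_{\mathbb R}|f(s)-(1-\sigma)f(J(s))|\,ds\le\sigma+(1-\sigma)\int_{\mathbb R}|f(s)-f(J(s))|\,ds .$$
A given point of $[0,1]$ lies between $s$ and $J(s)$ for a set of $s$ of length at most $\sigma/(1-\sigma)$. The right side is therefore at most $(1+B)\sigma$. Averaging over $\xi$ gives $\omega(\sigma)\le(1+B)\sigma$. ∎

## E Strict Steps: Proof of Theorem 3

**Step 1: The instance.** Let $r=n-1$, let $\pi,\zeta\in(0,1/4)$, and put $\beta=\pi^r/2$. Bidder 1 has values $t=(a/2,\beta b)$, where $a$ and $b$ are independent and uniform on $[0,1]$.

Each of the $r$ rivals has a value for item 1 that is *low* (uniform on $[0,\zeta]$) with probability $\pi$, and *high* (uniform on $[1-\zeta,1]$) otherwise. Their values for item 2 are uniform on $[0,\zeta]$. Let $L$ be the event that no rival is high, so that $\Pr[L]=\pi^r$. Put $R_*=1-\pi^r+\beta/2$.

In a BIC auction, write bidder 1's interim utility as $\beta\,\mathcal U(a,b)$. Almost everywhere, her interim allocation is $(\pi^r\mathcal U_a,\mathcal U_b)$, where subscripts denote partial derivatives. Her expected payment is $\beta\,\mathcal R(\mathcal U)$, where
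$$\mathcal R(\mathcal U)=\mathbb E[a\,\mathcal U_a+b\,\mathcal U_b-\mathcal U].$$

**Step 2: An upper bound.** We show that, for $1\le k\le r$,
$$\mathrm{OPT}_k\le R_*+\beta\pi^k/2+2\zeta . \tag{4}$$
Take a BIC, $k$-integrable auction, and let $W=\mathbb E[x_{11}\mathbf 1_{L^c}]$. By individual rationality, the rivals together pay at most $1-\pi^r-W+2\zeta$ in expectation.

Define $\mathcal M(f)=\mathbb E[f(a,b)-f(a,0)-f(0,b)+f(0,0)]$. Then
$$\mathbb E\,\mathcal U=\mathbb E[(1-a)\,\mathcal U_a]+\mathbb E[(1-b)\,\mathcal U_b]-\mathcal M(\mathcal U)+\mathcal U(0,0).$$
We have $\mathcal U(0,0)\ge0$ and $0\le\mathcal U_b\le1$. Splitting on $L$ shows that $\mathcal U_a$ is a $[0,1]$-valued function plus a non-negative function of mean $W/\pi^r$. Hence
$$\mathcal R(\mathcal U)\le\mathbb E[(2a-1)\,\mathcal U_a]+\mathbb E[(2b-1)\,\mathcal U_b]+\mathcal M(\mathcal U)\le\tfrac12+W/\pi^r+\mathcal M(\mathcal U).$$

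Let $K\supseteq L$ be the event that the first $k$ rivals are low. It depends on $k$ coordinates, so $t\mapsto\mathbb E[x_1(t,v_{-1})\mathbf 1_K]$ is curl-free. Write this field as the gradient in $t$ of a Lipschitz function $\beta f(a,b)$, and put $g=\mathcal U-f$. Then
$$0\le f_b\le\pi^k,\qquad g_a\ge0,\qquad \mathbb E\,g_a=\mathbb E[x_{11}\mathbf 1_{K^c}]/\pi^r\le W/\pi^r .$$
It follows that
$$\mathcal M(f)\le\mathbb E[f(a,b)-f(a,0)]\le\pi^k/2,\qquad \mathcal M(g)\le\mathbb E[g(a,b)-g(0,b)]\le W/\pi^r .$$
Since $2\beta/\pi^r=1$, bidder 1 pays at most $\beta/2+\beta\pi^k/2+W$. Adding the rivals' payments proves (4).

**Step 3: A bundle discount.** For $d\in(0,1/2)$, let
$$\mathcal U^{\rm sep}=(a-\tfrac12)_++(b-\tfrac12)_+,\qquad \mathcal U^{\rm mix}=\max\{0,\ a-\tfrac12,\ b-\tfrac12,\ a+b-1+d\},$$
defined for all $a,b\ge0$. The first is the utility from prices $1/2$ on each item. The second also offers the pair at $1-d$.

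Under the second menu, each item is bought alone with probability $\frac12(\frac12-d)$, and the pair with probability $\frac14+d+\frac{d^2}2$. Therefore
$$\mathcal R(\mathcal U^{\rm sep})=\tfrac12,\qquad \mathcal R(\mathcal U^{\rm mix})=\tfrac12+\tfrac d4-\tfrac{d^2}2-\tfrac{d^3}2 .$$
Let $e=(\mathbf 1\{a\ge\frac12\},\mathbf 1\{b\ge\frac12\})$, and let $\chi\in\{0,1\}^2$ be the largest optimal bundle under the second menu. With $I=\mathbf 1\{\frac12-d\le b<\frac12\}$, we have $0\le\chi_2-e_2\le I$.

**Step 4: A $k$-integrable auction.** Let $0\le k<r$. For each rival $i$, put $h_i=\mathbf 1\{v_{i1}<1-\zeta\}/\pi-1$. These variables are independent and centred, and $\mathbf 1_L/\pi^r=\prod_i(1+h_i)$. Define
$$w=\sum_{|Q|\le k}\ \prod_{i\in Q}h_i ,$$
where $Q$ ranges over sets of rivals. Conditioning on at most $k$ coordinates annihilates every product of more than $k$ factors. Hence
$$\mathbb E[w\mid v_S]=\Pr[L\mid v_S]/\pi^r\qquad\text{whenever }|S|\le k . \tag{5}$$
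Also $\mathbb Ew=1$ and $|w|\le2^r\pi^{-k}$. Since $\mathbb E|h_i|\le2$, we have $\mathbb E|w|\le3^r$. Let $w^+$ and $w^-$ be the positive and negative parts of $w$, and put $\bar w=\mathbb Ew^-\le(3^r-1)/2$.

Choose $\mu>0$ with $\mu\sup|w|\le1$. Sell item 1 at price $1-\zeta$ to the first rival who bids at least that much for it. This rule is dominant-strategy truthful for the rivals. Give bidder 1
$$x_{11}=\mathbf 1_L\big(e_1+\mu(\chi_1-e_1)\big),\qquad x_{12}=e_2+\mu w(\chi_2-e_2)+\mu w^-I .$$
This is feasible: $x_{12}=e_2$ when $I=0$, and $x_{12}\in\{\mu w^-,\mu w^+\}$ when $I=1$.

By (5), for $|S|\le k$,
$$x_1^S=\big(\Pr[L\mid v_S]\,e_1,\ \ e_2+\mu\,\mathbb E[w^-\mid v_S]\,I\big)+\mu\,\mathbb E[w\mid v_S]\,\big(\pi^r(\chi_1-e_1),\ \chi_2-e_2\big).$$
Each component of the first field depends only on its own variable. The last vector is the gradient in $t$ of $\beta(\mathcal U^{\rm mix}-\mathcal U^{\rm sep})$. So the auction is $k$-integrable.

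Taking $S=\emptyset$, bidder 1's interim allocation is everywhere a subgradient in $t$ of $\beta\,\mathcal U$, where
$$\mathcal U=(1-\mu)\,\mathcal U^{\rm sep}+\mu\,\mathcal U^{\rm mix}+\mu\bar w\big[(b-\tfrac12+d)_+-(b-\tfrac12)_+\big].$$
This function is non-negative. It is convex because $\mu(1+\bar w)=\mu\,\mathbb Ew^+\le1$. Setting $u_1=\beta\,\mathcal U$ therefore gives a BIC auction.

Lowering the price of one item from $\frac12$ to $\frac12-d$ changes $\mathcal R$ by $-d^2$. The rivals pay at least $1-\pi^r-\zeta$. Hence
$$\mathrm{OPT}_k\ge R_*+\beta\mu\Big(\frac d4-\frac{d^2}2-\frac{d^3}2-\bar wd^2\Big)-\zeta . \tag{6}$$

**Step 5: Choice of parameters.** Take $\pi=6^{-r}/64$ and $\zeta=\beta\pi^r/12$. In (6), take $d=3^{-r}/8$ and $\mu=2^{-r}\pi^k$. The bracket is at least $d/4-3^rd^2=d/8$, and $\mu d/8=\pi^{k+1}$. Comparing with (4), for every $0\le k<r$,
$$\mathrm{OPT}_k-\mathrm{OPT}_{k+1}\ge\beta\pi^{k+1}/2-3\zeta\ge\beta\pi^{k+1}/4>0 .$$

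For the numerical claim, take $r=1$, $\pi=1/40$ and $\zeta=10^{-5}$, so that $\beta=1/80$. For $k=0$ we have $w=1$ and $\bar w=0$, so we may take $\mu=1$ and $d=1/5$. The bracket in (6) equals $0.026$, and
$$\mathrm{OPT}_0-\mathrm{OPT}_1\ge\frac{0.026-0.0125}{80}-3\cdot10^{-5}>10^{-4}. \qquad ∎$$
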